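\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\M}{\mathcal M}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\OO}{\mathcal O}
\newcommand{\RR}{\mathcal R}
\newcommand{\KK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Confidence bands for unquoted option prices\\ in nonparametric exponential L\'evy models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
European options of one maturity are observed in Gaussian white noise of level $\eps$. We determine how accurately other prices can be inferred in an exponential L\'evy model of which only a variance bound is known. For calls of another maturity, the minimax width of a confidence band has order $1/\log(1/\eps)$ unless that maturity is an integer multiple of the quoted one. We find the exact constant, which depends on the denominator of the ratio of the two maturities. Under a positive lower bound on the volatility the width is polynomial in $\eps$, and we find its exponent. For a lookback call the width has order $(\log(1/\eps))^{-1/2}$ in both cases. No smoothness or activity assumption is made on the jumps.
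\end{abstract}

\section{Introduction}

A model is calibrated to quoted options in order to price contracts that are not quoted. Two models that reproduce the quotes within their noise may disagree on such a contract. This disagreement is the part of the model risk that the data cannot remove \cite{cont,SST}. We determine its size for exponential L\'evy models.

Let the discounted stock price be a martingale of the form
\begin{equation}\label{model}
S_t=e^{X_t},\qquad t\ge0,
\end{equation}
where $X$ is a L\'evy process. Nonparametric calibration of \eqref{model} goes back to Cont and Tankov \cite{CT}. Belomestny and Rei\ss\ \cite{BR} found the minimax rates for the L\'evy triplet under finite activity, which are logarithmic when the volatility is positive. Trabs \cite{trabs} treated self--decomposable processes. S\"ohl \cite{soehl} constructed confidence sets for the triplet by undersmoothing, see also \cite{ST}, and named the assessment of pricing errors as their purpose. These works concern the triplet. They do not say how well a given unquoted price can be estimated.

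We observe calls of all strikes and of maturity one in Gaussian white noise of level $\eps$, under the conditions \eqref{rho} on the noise profile. We assume only that the variance of $X_1$ under the share measure is at most $v$. Our main result is that the smallest half--width of a confidence band for the calls of a fixed maturity $t$, valid over all these models, is
\begin{equation}\label{intro}
\left(\frac{\Theta(t)}{8}\sqrt{\frac{v}{2\pi t}}+o(1)\right)\frac1{\log(1/\eps)},\qquad
\Theta(t):=\begin{cases}1-q^{-2},& t\text{ rational with odd denominator }q,\\ 1,&\text{otherwise,}\end{cases}
\end{equation}
where fractions are in lowest terms. Thus the worst--case accuracy of extrapolation in time depends on the arithmetic of $t$. At integers $\Theta$ vanishes and the width is polynomially small. At every other maturity, shorter or longer than the quoted one, it is logarithmic.

If the squared volatility is at least $rv$, $0<r<1$, the width becomes polynomial. We identify its exponent, whose behavior changes at $r=0.178\ldots$. For a continuously monitored lookback call the width is of exact order $(\log(1/\eps))^{-1/2}$ for every $r\in[0,1)$. We construct bands that attain these widths without knowing $v$ or $r$; the polynomial widths use some positive lower bound on the volatility. Finally, we treat several quoted maturities. If their ratios are rational, the logarithmic rate for calls persists off the grid that they generate. One Diophantine ratio removes it.

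The cause of \eqref{intro} lies in the first step of spectral calibration, which takes the continuous logarithm of the characteristic function. That function has no zeros, but it can fall below the noise level and rise again. In between, its logarithm can gain a multiple of $2\pi i$ unobserved. The gain has no effect at integer times and changes prices at all other times.

The lower bounds in \cite{BR,NR} hide a perturbation at frequencies where the characteristic function is small. We use the same idea to hide a change of branch, whose effect appears where the characteristic function is large again. An exact version of this ambiguity is known in econometrics as aliasing \cite{phillips}. Convolution roots have been estimated through the continuous logarithm by Duval and Kappus \cite{DK}. For basket quotes at one maturity, Lim and Zhang \cite{LZ} characterize minimax price estimation through a modulus of continuity in the sense of Donoho \cite{donoho}, and find a logarithmic rate for the exchange option. That theory treats linear functionals on convex classes, whereas a price at another maturity is a nonlinear function of the observed law. Our upper bound uses Esseen's method for concentration functions \cite{esseen} and a one--sided trigonometric approximation of a Bernoulli polynomial, in the spirit of \cite{hormander}. We know of no earlier minimax result on extrapolation across maturities in this model.

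Section~\ref{sec2} introduces the model and the confidence set. Section~\ref{sec3} states the minimax results. Section~\ref{sec4} treats adaptive bands and several quoted maturities, and Section~\ref{sec5} concludes. The technical proofs are in Section~\ref{sec6}.

\section{The model and the confidence set}\label{sec2}

\subsection{The model}

Prices are discounted and expressed in units of the spot. The unit of time is the quoted maturity. Let $\mathbb P$ be the pricing measure and $\Q$ the share measure, which has density $e^{X_t}$ up to time $t$. Under $\Q$ the process $X$ is again a L\'evy process. Its volatility $\sigma$ is unchanged, and its L\'evy measure is $\mu(dx)=e^x\nu(dx)$, where $\nu$ is the L\'evy measure under $\mathbb P$. We write
\[
\varphi_t(u):=\E_\Q e^{iuX_t}=e^{t\psi(u)},\qquad \varphi:=\varphi_1 .
\]
A model is the same as a L\'evy exponent $\psi$ with $\psi(i)=0$. With $\Lambda:=\sigma^2\delta_0+x^2\mu(dx)$ we have $\operatorname{Var}_\Q X_1=\Lambda(\R)$ and
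\[
A(u):=-\operatorname{Re}\psi(u)=\int\frac{1-\cos ux}{x^2}\,\Lambda(dx)\le\Lambda(\R)\frac{u^2}2 .
\]
Let $\M$ be the set of all models with $\Lambda(\R)<\infty$. For $v>0$ and $r\in[0,1)$ put
\[
\M(v,r):=\{\psi\in\M:\ \Lambda(\R)\le v,\ \sigma^2\ge rv\},\qquad \M(v):=\M(v,0).
\]

The call with maturity $t$ and log--strike $x$, and the floating--strike lookback call, have the prices
\[
\CC_t(x):=\E_{\mathbb P}(S_t-e^x)^+=\E_\Q(1-e^{x-X_t})^+,\qquad
\DD_t:=\E_{\mathbb P}\Big[S_t-\inf_{s\le t}S_s\Big].
\]
For $\psi\in\M$ the option function $\OO_t(x):=\CC_t(x)-(1-e^x)^+$ is integrable. The formula of Carr and Madan \cite{CM} reads
\begin{equation}\label{CM}
\int e^{iux}\OO_t(x)\,dx=\frac{\varphi_t(u)-1}{iu(1+iu)}.
\end{equation}
As in \cite{soehl}, we observe
\begin{equation}\label{obs}
dZ(x)=\OO_1(x)\,dx+\eps\rho(x)\,dW(x),\qquad x\in\R,
\end{equation}
with a two--sided Brownian motion $W$. The known noise profile $\rho$ is assumed to satisfy
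\begin{equation}\label{rho}
\int(1+|x|)^{p_0}\rho(x)^2\,dx<\infty,\qquad \rho(x)\ge c\,e^{-b|x|},
\end{equation}
for some $p_0>1$ and $b,c>0$. The second condition serves the lower bounds. Throughout, $L:=\log(1/\eps)$, limits refer to $\eps\to0$, and $\alpha\in(0,1/2)$ is fixed.

\subsection{The confidence set}

By \eqref{CM},
\[
\hat\varphi(u):=1+iu(1+iu)\int e^{iux}\,dZ(x)=\varphi(u)+\eps\,iu(1+iu)\,\mathbb G(u),\qquad \mathbb G(u):=\int e^{iux}\rho(x)\,dW(x).
\]
The proof of Proposition~1 in \cite{soehl} shows that, under the first condition in \eqref{rho}, $\mathbb G$ has a continuous version with $\E\sup_{|u|\le U}|\mathbb G(u)|^4=O((\log U)^2)$. Summing over $U=e^j$ shows that $\sup_u|\mathbb G(u)|/\log(e+|u|)$ is almost surely finite. Let $z>0$ be its $(1-\alpha)$--quantile. For a chosen $\sigma_0\ge0$ define
\begin{align*}
\omega(u)&:=2z\eps|u|\sqrt{1+u^2}\,\log(e+|u|),\\
\KK&:=\{\psi\in\M:\ \sigma\ge\sigma_0,\ |\hat\varphi-\varphi|\le\omega/2\text{ on }\R\}.
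\end{align*}
A true model with $\sigma\ge\sigma_0$ lies in $\KK$ with probability at least $1-\alpha$, for every $\eps$.

We call $\tilde\psi$ \emph{close} to $\psi$ if $|\tilde\varphi-\varphi|\le\omega$ on $\R$. Any two members of $\KK$ are close. For a price $\Pi=\Pi(\psi)$ we use the interval
\begin{equation}\label{band}
I(\Pi):=\Big[\inf_{\psi\in\KK}\Pi(\psi),\ \sup_{\psi\in\KK}\Pi(\psi)\Big],
\end{equation}
and $I(\Pi):=\{0\}$ if $\KK$ is empty. For the prices considered here the endpoints are universally measurable, being extrema of a Borel function over a Borel family.

\subsection{Discussion of the model}

The class $\M(v)$ contains processes of every Blumenthal--Getoor index. On such a class the volatility cannot be estimated uniformly consistently \cite{NR}. Prices can, since they do not require a separation of small jumps from diffusion. The white noise model idealizes a regression on finitely many strikes, and we refer to \cite{soehl} for the connection. All our results are stated for \eqref{obs}.

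\section{Minimax widths}\label{sec3}

\subsection{The main results}

Let $\Pi$ be the function $\CC_t$ or the number $\DD_t$, and let $\|\cdot\|$ denote the supremum norm or the absolute value. The minimax half--width over a class $\mathcal F$ is
\[
\RR_\eps(\Pi,\mathcal F):=\inf\Big\{w:\ \text{some estimator has }\inf_{\psi\in\mathcal F}P_\psi\big(\|\hat\Pi-\Pi(\psi)\|\le w\big)\ge1-\alpha\Big\},
\]
where $P_\psi$ is the law of \eqref{obs}. In the three theorems below, $v>0$ and $t>0$ are fixed and \eqref{rho} is assumed.

\begin{theorem}\label{T1}
With $\Theta$ as in \eqref{intro},
\[
\lim_{\eps\to0}\ L\,\RR_\eps(\CC_t,\M(v))=\frac{\Theta(t)}8\sqrt{\frac v{2\pi t}} .
\]
For $t\in\N$ we have moreover $\RR_\eps(\CC_t,\M(v))=O(\sqrt{\eps L})$.
\end{theorem}

For $r\in(0,1)$ define
\[
g_r(\theta):=\frac{r\theta^2}2+(1-r)(1-\cos\theta),\qquad
\kappa(r):=\inf_{0<\theta_0<\theta_1}\frac{g_r(\theta_1)}{g_r(\theta_0)}\in[r,1].
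\]

\begin{theorem}\label{T2}
For $r\in(0,1)$,
\[
\RR_\eps(\CC_t,\M(v,r))=\eps^{\beta(t,r)+o(1)},\qquad
\beta(t,r):=\begin{cases}1,&t\in\N,\\ \min\{1,\kappa(r)t\},&t\notin\N.\end{cases}
\]
\end{theorem}

\begin{theorem}\label{T3}
For every $r\in[0,1)$, $\RR_\eps(\DD_t,\M(v,r))\asymp L^{-1/2}$.
\end{theorem}

The theorems follow from two propositions, which are proved in Section~\ref{sec6}. The first is deterministic. It places no variance bound on the competing models.

\begin{proposition}\label{P1}
Let $\psi\in\M(v)$, and let $\psi_0,\psi_1\in\M$ be close to $\psi$. The following bounds hold uniformly in the three models.
\begin{enumerate}
\item[(a)] $\|\CC_t(\psi_1)-\CC_t(\psi_0)\|\le\big(\frac14\Theta(t)\sqrt{v/(2\pi t)}+o(1)\big)/L$. For $t\in\N$ the left side is $O(\sqrt{\eps L})$.
\item[(b)] Let $\psi\in\M(v,r)$ with $r>0$, and let $\psi_0,\psi_1$ have volatility at least a fixed $\sigma_0>0$. Then $\|\CC_t(\psi_1)-\CC_t(\psi_0)\|\le\eps^{\beta(t,r)-o(1)}$. If in addition the L\'evy measure of $\psi$ satisfies $\mu(\R)\le R$ for a fixed $R$, the exponent may be replaced by $\min\{1,t\}$.
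\item[(c)] $|\DD_t(\psi_1)-\DD_t(\psi_0)|=O(L^{-1/2})$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{P2}
Let $\xi>0$ and $r\in(0,1)$. In each of the following cases there are models $\psi,\tilde\psi$, depending on $\eps$, such that the Kullback--Leibler divergence of $P_\psi$ and $P_{\tilde\psi}$ tends to zero and, for small $\eps$:
\begin{enumerate}
\item[(a)] $\psi,\tilde\psi\in\M(v)$ and $\|\CC_t(\tilde\psi)-\CC_t(\psi)\|\ge\big(\frac14\Theta(t)\sqrt{v/(2\pi t)}-\xi\big)/L$;
\item[(b)] $\psi,\tilde\psi\in\M(v,r)$ and $\|\CC_t(\tilde\psi)-\CC_t(\psi)\|\ge\eps^{\beta(t,r)+\xi}$;
\item[(c)] $\psi,\tilde\psi\in\M(v,r)$ and $\DD_t(\tilde\psi)-\DD_t(\psi)\ge cL^{-1/2}$ with a constant $c>0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorems \ref{T1}--\ref{T3}]
Estimate each price by the midpoint of \eqref{band}, with $\sigma_0=\sqrt{rv}$ for Theorem~\ref{T2} and $\sigma_0=0$ otherwise. If the true model lies in $\KK$, all members of $\KK$ are close to it. The error is then at most half the bound in Proposition~\ref{P1}.

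Conversely, suppose an estimator attains a half--width $w<\|\Pi(\tilde\psi)-\Pi(\psi)\|/2$. Its two coverage events are disjoint, so $P_\psi$ and $P_{\tilde\psi}$ have total variation distance at least $1-2\alpha$. By Pinsker's inequality this fails for the pairs of Proposition~\ref{P2} when $\eps$ is small. The case $r=0$ of Theorem~\ref{T3} follows from $\M(v,1/2)\subset\M(v)$.
\end{proof}

\subsection{Discussion of the results}

The least favorable models in Theorem~\ref{T1} are compound Poisson processes with drift. Their jumps lie on a lattice of span $h\approx\sqrt{2v/L}$. At integer times both processes live on practically the same lattice. At time $t$ the lattices are offset by $kth$, for an integer $k$ that we may choose. The factor $\Theta(t)$ records how close $kt$ can come to a half--integer. For example, $\Theta(1/2)=1$ and $\Theta(4/3)=8/9$.

These models have intensity of order $L$ and bounded exponential moments of every order, and they converge to the Black--Scholes model. They can be given smooth L\'evy densities and positive volatility; see the remark at the end of Section~\ref{secP2}. Hence the lower bound is caused neither by heavy tails nor by infinite activity. It does need an intensity that grows as $\eps\to0$, and for a fixed jump diffusion the band is much narrower (Section~\ref{sec41}).

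We have $\kappa(r)=1$ exactly when $g_r$ is increasing on $(0,\infty)$. This means $r/(1-r)\ge\max_\theta(-\sin\theta/\theta)=0.2172\ldots$, that is $r\ge r_*=0.178\ldots$. For $r\ge r_*$ the modulus $|\varphi|$ is decreasing on $(0,\infty)$ for every model in $\M(v,r)$, and the exponent is $\min\{1,t\}$. For $r<r_*$ it is strictly smaller at every non--integer $t\le1$, and at every non--integer $t<1/\kappa(r)$. The choice $(\theta_0,\theta_1)=(\pi,2\pi)$ gives $r\le\kappa(r)\le\pi^2r/(1-r)$.

A lookback price depends on calls of arbitrarily short maturity. This is why a diffusion component does not improve the order in Theorem~\ref{T3}.

\section{Applications}\label{sec4}

\subsection{Adaptive confidence bands}\label{sec41}

The set $\KK$ involves no cut--off value, no undersmoothing and no estimate of $\sigma$. Proposition~\ref{P1} immediately gives the following.

\begin{corollary}
Fix $\sigma_0\ge0$, and let the true model $\psi\in\M$ have $\sigma\ge\sigma_0$. With probability at least $1-\alpha$, the intervals \eqref{band} cover the call prices of all strikes and maturities and all lookback prices simultaneously. On the same event the following hold for fixed $t,v,r,R$, uniformly over the models named.
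\begin{enumerate}
\item[(a)] If $\psi\in\M(v)$, the band for $\CC_t$ has half--width at most \eqref{intro}, and $I(\DD_t)$ has length $O(L^{-1/2})$.
\item[(b)] If $\sigma_0>0$ and $\psi\in\M(v,r)$ with $r>0$, the band for $\CC_t$ has width at most $\eps^{\beta(t,r)-o(1)}$.
\item[(c)] If in addition to (b) $\mu(\R)\le R$, this width is at most $\eps^{\min\{1,t\}-o(1)}$.
\end{enumerate}
\end{corollary}

With $\sigma_0=0$ the band is thus honest over all of $\M$ and attains the constant of Theorem~\ref{T1} for every $v$. Part (c) covers jump diffusions with bounded intensity and volatility bounded away from zero. For them all call prices have polynomially narrow bands, although the triplet has only logarithmic rates \cite{BR}.

\subsection{Several quoted maturities}

Suppose now that $\OO_{T_1},\dots,\OO_{T_m}$ are observed as in \eqref{obs}, with independent Brownian motions and fixed maturities $1=T_1<\dots<T_m$. Define $\RR_\eps$ for these data.

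\begin{theorem}\label{T4}
Let $v,t>0$ and assume \eqref{rho}.
\begin{enumerate}
\item[(a)] If $T_1,\dots,T_m$ are rational with least common denominator $d$, then
\[
\lim_{\eps\to0}L\,\RR_\eps(\CC_t,\M(v))=\frac{\Theta(dt)}8\sqrt{\frac v{2\pi t}} .
\]
\item[(b)] If some $T_j$ satisfies $\inf_{k\in\N}k^{\ell}\dist(kT_j,\Z)>0$ for some $\ell>0$, then $\RR_\eps(\CC_t,\M(v))=O(\eps^c)$ for some $c>0$.
\item[(c)] Theorem~\ref{T3} holds for every choice of the maturities.
\end{enumerate}
\end{theorem}

The condition in (b) holds for Lebesgue--almost every $T_j$. The proof is in Section~\ref{secT4}.

\section{Conclusion}\label{sec5}

Over nonparametric classes of exponential L\'evy models, the accuracy of an unquoted price ranges from almost parametric to logarithmic. It depends on the contract, on the share of diffusion and on the ratios of the maturities.

Several questions remain. We have not determined the exact rate at integer $t$ in Theorem~\ref{T1}, the exponent in Theorem~\ref{T4}(b) or the constant in Theorem~\ref{T3}. We do not address the efficient computation of \eqref{band}. Adaptation to the smoothness of the L\'evy density, which is asked about in \cite{soehl}, is a different problem from the adaptation shown here.

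\section{Auxiliary results and remaining proofs}\label{sec6}

Statements are made for sufficiently small $\eps$, and constants $c,C>0$ do not depend on $\eps$. For two models $\psi,\tilde\psi$ we write $\Delta\psi:=\tilde\psi-\psi$, and likewise for all derived quantities. By \eqref{CM},
\begin{equation}\label{inv}
\Delta\CC_t(x)=\frac1{2\pi}\int e^{-iux}\frac{\Delta\varphi_t(u)}{iu(1+iu)}\,du .
\end{equation}

\subsection{The logarithm and a first bound}

\begin{lemma}\label{L1}
Let $\tilde\psi$ be close to $\psi$, and let $\omega\le|\varphi|/2$ on an interval $I$. There is $k\in\Z$ with $|\Delta\psi-2\pi ik|\le2\omega/|\varphi|$ on $I$. If $0\in I$, then $k=0$ and
\[
|\Delta\varphi_t|\le2t(3/2)^t\,\omega\,|\varphi|^{t-1}\quad\text{on }I.
\]
\end{lemma}

\begin{proof}
On $I$ we have $|\tilde\varphi/\varphi-1|\le1/2$. The difference between $\Delta\psi$ and the principal logarithm of $\tilde\varphi/\varphi$ is continuous with values in $2\pi i\Z$, hence constant. It vanishes at $0$ if $0\in I$. Finally, $|\Delta\varphi_t|\le t|\Delta\psi|\max(|\varphi|,|\tilde\varphi|)^t$.
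\end{proof}

The next lemma is a version of classical concentration bounds \cite{esseen}.

\begin{lemma}\label{L2}
For every L\'evy exponent, all $t,U>0$ and $u_0\in\R$, with an absolute constant $C$,
\[
\int_{|u-u_0|\le U}|\varphi_t|\le4\int_{|u|\le U}|\varphi_t|,\qquad
\int_{|u|\le U}|\varphi_t|\le\frac{CU}{\sqrt{tA(U)}} .
\]
\end{lemma}

\begin{proof}
The function $|\varphi_t|=e^{-tA}$ is a characteristic function, and $(1-|u|/U)^+$ has a nonnegative Fourier transform. Hence $\int(1-|u-u_0|/U)^+|\varphi_t(u)|\,du$ is largest at $u_0=0$. This gives the first inequality.

Let $\lambda:=\mu(|x|>1/U)$. Then $A(U)\le\frac12U^2\Lambda([-1/U,1/U])+2\lambda$. If the first summand is at least $A(U)/2$, then $A(u)\ge A(U)u^2/(3U^2)$ for $|u|\le U$, and the second inequality follows. Otherwise $\lambda\ge A(U)/4$, and by Jensen's inequality
\[
\int_{-U}^Ue^{-tA(u)}\,du\le\frac1\lambda\int_{|x|>1/U}\int_{-U}^Ue^{-t\lambda(1-\cos ux)}\,du\,\mu(dx)\le\frac{CU}{\sqrt{t\lambda}} .\qedhere
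\]
\end{proof}

\begin{lemma}\label{L3}
Let $\psi\in\M(v)$ and let $\tilde\psi\in\M$ be close to $\psi$. Put $V:=\min\{L^2,\inf\{u>0:A(u)\ge L/2\}\}$. Then $|\Delta\psi(u)|\le C(1+u^2)$ on $\R$. Uniformly in the models and for $t$ in a bounded interval,
\begin{equation}\label{crude}
\|\Delta\CC_t\|\le C\Big(\frac1{V\sqrt{tL}}+\frac1{L^2}\Big),\qquad
\|\Delta\CC_t\|\le C\min\Big\{\sqrt t,\frac1{L\sqrt t}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
On $[-V,V]$ we have $|\varphi|\ge\eps^{1/2}$. By Lemma~\ref{L1} these frequencies contribute $O(t\eps^{1/3})$ to \eqref{inv}. If $V=L^2$, the others contribute $O(L^{-2})$. If not, then $A(V)=L/2$ and $\tilde A(V)\ge L/2-1$. Applying Lemma~\ref{L2} on intervals of length $V$ gives
\[
\int_{|u|>V}(|\varphi_t|+|\tilde\varphi_t|)u^{-2}\,du\le\frac C{V\sqrt{tL}} .
\]
This proves the first bound in \eqref{crude}. As $V\ge\sqrt{L/v}$, it also yields $\|\Delta\CC_t\|\le C/(L\sqrt t)$.

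Let $\bar x:=\E_\Q X_1$ in the model $\psi$, so that $|\psi(u)-i\bar xu|\le vu^2/2$. By Lemma~\ref{L1}, $|\Delta\psi(u)|\le C\eps|u|$ on $[-1,1]$. Thus the L\'evy exponent $\tilde\psi(u)-i\bar xu$ is bounded by a constant on $[-1,1]$. The square root of the modulus of a L\'evy exponent is subadditive \cite[\S7]{BF}, and so $|\Delta\psi(u)|\le C(1+u^2)$. Inserting $|\Delta\varphi_t|\le\min\{2,t|\Delta\psi|\}$ in \eqref{inv} gives $\|\Delta\CC_t\|\le C\sqrt t$.
\end{proof}

\subsection{Reduction to the circle}

Let $f$ be the $1$--periodic function with $f(y)=y(1-y)/2$ on $[0,1]$. It is even, and
\begin{equation}\label{fourier}
f(y)=\frac1{12}-\sum_{j\ne0}\frac{e^{2\pi ijy}}{4\pi^2j^2}.
\end{equation}
Put $\tau(t):=\sup_{k\in\Z}\dist(kt,\Z)$. It equals $(q-1)/(2q)$ if $t$ has odd denominator $q$, and $1/2$ otherwise. Therefore
\begin{equation}\label{tau}
\sup_{k\in\N}f(kt)=f(\tau(t))=\Theta(t)/8,\qquad\text{and }\ \tau(t)\ge1/3\ \text{ for }t\notin\N .
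\end{equation}

Let $\zeta(y):=\frac1{2\pi}\int(1-|\theta|/\pi)^+e^{i\theta y}\,d\theta\ge0$ be the Fej\'er kernel. Given $t$, $x$ and $P>0$, set $h:=2\pi/P$ and $Y:=(X_t-x)/h$. Define a positive measure on $\R/\Z$ by
\[
m(B):=h^{-1}\E_\Q\big[\zeta(Y)\mathbf 1\{Y\bmod1\in B\}\big].
\]
Its Fourier coefficients are
\begin{equation}\label{mhat}
m[j]:=\int e^{2\pi ijy}\,m(dy)=\frac1{2\pi}\int\Big(1-\frac{2|u-jP|}P\Big)^+e^{-iux}\varphi_t(u)\,du .
\end{equation}

\begin{lemma}\label{L4}
Fix $t$. Let $\psi,\tilde\psi,x$ and $P$ vary along a sequence with $P\to\infty$. Assume that
\begin{enumerate}
\item[(i)] $\int_{|u|\le P/2}(|\varphi_t|+|\tilde\varphi_t|)=O(1)$;
\item[(ii)] $\int_{\eta P\le|u-jP|\le P/2}(|\varphi_t|+|\tilde\varphi_t|)\to0$ for all $j\in\Z$ and $\eta>0$;
\item[(iii)] $\int_{|u|\le P/2}|\Delta\varphi_t(u)/u|\,du=o(P^{-2})$.
\end{enumerate}
Then $\Delta m[0]\to0$ and $\Delta\CC_t(x)=h^2\big(\int f\,d(\tilde m-m)+o(1)\big)$.
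\end{lemma}

\begin{proof}
Split \eqref{inv} into the cells $|u-jP|\le P/2$. By (i) and Lemma~\ref{L2}, the integral of $|\varphi_t|+|\tilde\varphi_t|$ over a cell is bounded uniformly in $j$. So $\Delta m[j]$ is uniformly bounded, and a cell with $j\ne0$ contributes $O(j^{-2})$ to $P^2\Delta\CC_t(x)$. For fixed $j\ne0$ this contribution equals $-\Delta m[j]/j^2+o(1)$, by (ii) and \eqref{mhat}. By (iii), the central cell contributes $o(1)$ and $\Delta m[0]\to0$. Now sum over $j$ and use \eqref{fourier}.
\end{proof}

\begin{lemma}\label{L5}
Let $m_0,m_1$ be finite positive measures on $\R/\Z$. Let $\tau\in[0,1/2]$ and $\tau':=\max\{\tau,1/4\}$. For either choice of sign,
\[
\int f\,d(m_1-m_0)\le f(\tau')\,m_1[0]+\frac1{8\pi}\big|m_1[1]-e^{\pm2\pi i\tau}m_0[1]\big| .
\]
\end{lemma}

\begin{proof}
Since $f$ is even, it suffices to treat the plus sign. Put $B:=(1/2-\tau')/(2\pi)\le1/(8\pi)$ and $s:=\tau'-\tau\in[0,1/4]$. We claim that for $y\in[0,1]$
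\begin{equation}\label{sandwich}
B\sin2\pi(y-s)\ \le\ f(y)\ \le\ f(\tau')+B\sin2\pi(y-\tau').
\end{equation}

The left side is positive only for $s<y<s+1/2$. For $y\le1/2$ it is at most $y/4\le f(y)$. For $1/2\le y\le3/4$ it is at most $B<3/32\le f(y)$.

For the right inequality put $w:=2\pi(y-\tau')$, so that $f(y)=f(\tau')+Bw-w^2/(8\pi^2)$. It suffices to know that $w-\sin w\le w^2/\pi$ for all real $w$. This is trivial for $w\le0$. On $[0,\pi/2]$ it follows from $w-\sin w\le w^3/6$, and on $[\pi/2,\pi]$ from the symmetry $w\mapsto\pi-w$. For $w\ge\pi$ it follows from $\sin w\ge\pi-w$.

Integrate the right inequality in \eqref{sandwich} against $m_1$ and the left one against $m_0$. The sine terms combine to $B\operatorname{Im}\big(e^{-2\pi i\tau'}(m_1[1]-e^{2\pi i\tau}m_0[1])\big)$.
\end{proof}

\subsection{Proof of Proposition \ref{P1}}\label{secP1}

We let $\tilde\psi$ stand for either of $\psi_0,\psi_1$. Except in the last step of (a), it suffices to compare $\tilde\psi$ with $\psi$.

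\paragraph{Part (a).}
For $t\in\N$ we have $|\Delta\varphi_t|\le t\min\{\omega,2\}$. Splitting \eqref{inv} at $|u|=(\eps L)^{-1/2}$ gives $O(\sqrt{\eps L})$.

Let $t\notin\N$. Take any sequence $\eps\to0$, with models and log--strikes $x$ depending on $\eps$. It suffices to prove the bound at $x$ along a subsequence, on which constants may now depend. The images of $\Lambda$ under multiplication by $\sqrt L$ have mass at most $v$. Along a subsequence they converge vaguely to a measure $\Lambda_\infty$ of mass $v'\le v$. Then
\[
\frac{A(y\sqrt L)}L\ \longrightarrow\ a(y):=\int\frac{1-\cos yw}{w^2}\,\Lambda_\infty(dw).
\]
The convergence is locally uniform, since the derivative of the left side is bounded by $v|y|$. If $v'=0$, then $V/\sqrt L\to\infty$, and \eqref{crude} gives $\|\Delta\CC_t\|=o(1/L)$.

Let $v'>0$. Choose $B\ge\sqrt v$ with $\Lambda_\infty((-B,B))>0$. Then
\begin{equation}\label{quad}
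cu^2\le A(u)\le L/2\quad\text{and}\quad|\tilde\varphi(u)|\le\tfrac32|\varphi(u)|\qquad\text{for }|u|\le\sqrt L/B .
\end{equation}
By Lemma~\ref{L2},
\begin{equation}\label{cells}
\int_I(|\varphi_t|+|\tilde\varphi_t|)\le C\qquad\text{for every interval }I\text{ of length }\sqrt L .
\end{equation}
Call a quantity negligible if it is $O(\eps^c)$ for some $c>0$. Closeness and Lemma~\ref{L1} give two facts.
\begin{enumerate}
\item[(N1)] If $a>0$ on a compact set $K$, then $\varphi_t$ and $\tilde\varphi_t$ are uniformly negligible on $\sqrt L\,K$.
\item[(N2)] If $a<1$ on $[0,y]$, then $\Delta\varphi_t(u)/u$ is uniformly negligible for $|u|\le y\sqrt L$.
\end{enumerate}

Suppose that $a$ has no positive zero, or that $a<1$ everywhere. Then for each $M\ge1$ the frequencies $|u|\le M\sqrt L$ contribute negligibly to \eqref{inv}. By \eqref{cells} the others contribute at most $C/(ML)$. Again $\|\Delta\CC_t\|=o(1/L)$.

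In the remaining case $a$ has a smallest positive zero $p$, and $a\ge1$ somewhere. Then $\Lambda_\infty$ is concentrated on $(2\pi/p)\Z\setminus\{0\}$. So $a$ is $p$--periodic with zero set $p\Z$, and $1\le\max a\le2v'(p/2\pi)^2$. Put $P:=p\sqrt L$ and $h:=2\pi/P$. We have shown that
\begin{equation}\label{span}
h^2\le2v'/L .
\end{equation}
Conditions (i)--(iii) of Lemma~\ref{L4} follow from \eqref{cells}, (N1) and (N2). Let $m,m_0,m_1$ be the measures on the circle that belong to $\psi,\psi_0,\psi_1$. Applying the lemma twice gives $m_j[0]=m[0]+o(1)$ for $j=0,1$ and
\begin{equation}\label{red}
\CC_t(\psi_1)(x)-\CC_t(\psi_0)(x)=h^2\Big(\int f\,d(m_1-m_0)+o(1)\Big).
\end{equation}

Choose a compact neighborhood of $p$ on which $a\le1/2$. On its image under multiplication by $\sqrt L$, Lemma~\ref{L1} gives integers $k_0,k_1$ with $\psi_j-\psi=2\pi ik_j+o(1)$ uniformly. The rest of the first cell is negligible by (N1). With $k:=k_1-k_0$, \eqref{mhat} and \eqref{cells} yield
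\begin{equation}\label{phase}
m_1[1]=e^{2\pi ikt}m_0[1]+o(1).
\end{equation}
We apply Lemma~\ref{L5} with $\tau=\dist(kt,\Z)$, and again with $m_0,m_1$ interchanged. By \eqref{tau} we have $\tau'\le\tau(t)$, so
\[
\Big|\int f\,d(m_1-m_0)\Big|\le\frac{\Theta(t)}8\,m[0]+o(1).
\]

It remains to bound $m[0]$. For fixed $u$, restricting $\Lambda$ to $|x|<B'/\sqrt L$ and then letting $B'\to\infty$ shows that $\liminf A(u)\ge v'u^2/2$. By \eqref{quad}, (N1) and Fatou's lemma,
\[
\limsup m[0]\le\frac1{2\pi}\int e^{-tv'u^2/2}\,du=(2\pi tv')^{-1/2}.
\]
Together with \eqref{span}, this bounds the modulus of \eqref{red} by $\big(\frac14\Theta(t)\sqrt{v'/(2\pi t)}+o(1)\big)/L$. Since $v'\le v$, part (a) follows.

\paragraph{Part (b).}
The measure $\Lambda':=\Lambda-rv\delta_0$ is positive with mass at most $(1-r)v$. Hence
\[
A(u)=\int\frac{g_r(ux)}{(1-r)x^2}\,\Lambda'(dx)+\Big(rv-\frac{r\Lambda'(\R)}{1-r}\Big)\frac{u^2}2
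\]
is a positive mixture of dilates of $g_r$ and of $u^2$. It follows that
\begin{equation}\label{kappa}
A(u)\ge\kappa(r)A(U)\qquad\text{for }0<U\le u .
\end{equation}

Both models have volatility bounded below, so the frequencies $|u|>L$ contribute $O(e^{-cL^2})$ to \eqref{inv}. For $|u|\le L$ we have $\omega(u)\le\eps^{1-o(1)}|u|$. For $t\in\N$ the claim now follows from $|\Delta\varphi_t|\le t\omega$.

For general $t$ let $U$ be the first $u>0$ with $\omega(u)=|\varphi(u)|/2$. Then $1\le U\le L$. On $[-U,U]$, Lemma~\ref{L1} gives $|\Delta\varphi_t|\le C\omega^{\min\{1,t\}}$, which contributes $\eps^{\min\{1,t\}-o(1)}$. For $U\le|u|\le L$, \eqref{kappa} gives $|\varphi(u)|\le(2\omega(U))^{\kappa(r)}$. By closeness, both $|\varphi|$ and $|\tilde\varphi|$ are then at most $\eps^{\kappa(r)-o(1)}$. These frequencies contribute $\eps^{\kappa(r)t-o(1)}$, which proves the first claim.

If $\mu(\R)\le R$, then $A(u)\ge A(U)-2R$ for $u\ge U$. The same argument applies with $1$ in place of $\kappa(r)$.

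\paragraph{Part (c).}
Let $G(t):=\E_\Q\exp(-\sup_{s\le t}X_s)\in(0,1]$. By time reversal, $\DD_t=1-G(t)$. Since $\CC_s(0)=\E_\Q(1-e^{-X_s})^+$, the Wiener--Hopf factorization \cite[Section~45]{sato} states that
\[
\int_0^\infty\lambda e^{-\lambda t}G(t)\,dt=\exp\Big(-\int_0^\infty e^{-\lambda s}\,\CC_s(0)\frac{ds}s\Big),\qquad\lambda>0 .
\]
Put $\mathfrak n(ds):=\Delta\CC_s(0)\,ds/s$. Dividing the identities for the two models and inverting the Laplace transform gives
\[
\tilde G(t)=\sum_{j\ge0}\frac{(-1)^j}{j!}\int_{[0,t]}G(t-s)\,\mathfrak n^{*j}(ds).
\]
By the second bound in \eqref{crude}, $|\mathfrak n|([0,t])=O(L^{-1/2})$. Therefore
\begin{equation}\label{look}
\Delta\DD_t=\int_0^tG(t-s)\,\Delta\CC_s(0)\frac{ds}s+O(L^{-1})=O(L^{-1/2}).
\end{equation}
This completes the proof of Proposition~\ref{P1}.\qed

\subsection{Proof of Proposition \ref{P2}}\label{secP2}

All three parts use one construction, in which $\Delta\psi$ is a smoothed staircase with steps in $2\pi i\Z$.

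Let $\Gamma$ be an odd, integer--valued step function with a locally finite jump set $J$, such that $\Gamma(\theta+2\pi)-\Gamma(\theta)$ is a constant $n$. Fix $\eta>0$ with $\dist(0,J)>2\eta$. Let $\Gamma_0$ be the convolution of $\Gamma$ with a smooth even probability density supported in $[-\eta,\eta]$. The function $\Gamma_0(\theta)-n\theta/(2\pi)$ is smooth, odd and periodic. Hence
\[
2\pi i\,\Gamma_0(\theta)=in\theta+\sum_{j\ne0}d_j(e^{ij\theta}-1)
\]
with real coefficients $d_j=-d_{-j}$ that decay faster than any power. Put $C_0:=\sum j^2|d_j|$.

Let $h\asymp L^{-1/2}$, and let $k$ be an integer with $1\le k=O(L)$. Fix $N\in\N$ and $\sigma\ge0$, and let $0\le w\le v$. For a constant $\varsigma>0$ let $\Gamma_h$ be the convolution of $\Gamma_0$ with the $N(0,\varsigma^2h^2)$ density. It is entire, and it has the same expansion with coefficients $d_j^h:=d_je^{-\varsigma^2h^2j^2/2}$. We define $\psi$ and $\tilde\psi$ by the common volatility $\sigma$, the L\'evy measures
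\[
\mu:=\frac w{2N^2h^2}(\delta_{Nh}+\delta_{-Nh})+k\sum_{j\ne0}|d_j^h|\,\delta_{jh},\qquad
\tilde\mu:=\mu+k\sum_{j\ne0}d_j^h\,\delta_{jh}\ \ge0,
\]
and the drifts $\gamma,\tilde\gamma$ that are determined by $\psi(i)=\tilde\psi(i)=0$. The drifts refer to uncompensated jumps.

\begin{lemma}\label{L6}
If $\varsigma$ is fixed small enough, the following hold.
\begin{enumerate}
\item[(a)] Both models have variance at most $\sigma^2+w+C_0kh^2$. For fixed $t$ and $\ell$, $\E_\Q e^{\ell|X_t|}$ is bounded in both models, and $|\Delta\CC_t(x)|\le Ce^{-\ell|x|}$.
\item[(b)] $\Delta\psi(u)=2\pi ik\,\Gamma_h(hu)+i\gamma_*u$, where $\gamma_*:=\tilde\gamma-\gamma-knh$ satisfies $|\gamma_*|\le\eps^5$. Moreover,
\[
|\Delta\psi(u)-2\pi ik\,\Gamma(hu)|\le\eps^4|u|\qquad\text{if }\dist(hu,J)\ge2\eta .
\]
\item[(c)] Suppose that for some $\xi\in(0,1]$
\begin{equation}\label{hidden}
A(u)\ge(1+\xi)L\qquad\text{whenever }\dist(hu,J)<2\eta .
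\end{equation}
Then $\tilde\psi$ is close to $\psi$, and the Kullback--Leibler divergence of $P_\psi$ and $P_{\tilde\psi}$ tends to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variance bound holds because $\sum j^2d_j^h=0$. The Gaussian factor in $d_j^h$ and $kh^2=O(1)$ show that $\int x^2e^{\ell|x|}\,d(\mu+\tilde\mu)$ is bounded for every $\ell$. The mean $\E_\Q X_1=\sigma^2/2+\int(e^{-x}-1+x)\,d\mu$ is then bounded as well, and likewise for $\tilde\psi$. This gives the exponential moments. Finally, $\OO_t(x)\le\Q(X_t>x)$ for $x\ge0$, and $\OO_t(x)=\E_\Q(e^{x-X_t}-1)^+\le\E_\Q e^{\ell(x-X_t)}$ for $x<0$ and $\ell\ge1$.

(b) The identity follows from the expansion of $\Gamma_h$. Evaluating it at $u=i$ gives $\gamma_*=2\pi ik\,\Gamma_h(ih)$. The function $\Gamma_0$ is Lipschitz. If $\dist(\theta,J)\ge2\eta$, it equals $\Gamma(\theta)$ on $(\theta-\eta,\theta+\eta)$. For such $\theta$, Gaussian tail bounds give
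\[
|\Gamma_h(\theta)-\Gamma(\theta)|+|\Gamma_h'(\theta)|+|\Gamma_h(ih)|\le Ce^{-\eta^2/(4\varsigma^2h^2)} .
\]
For the last term we used that $\Gamma_0$ vanishes on $(-\eta,\eta)$, and that shifting the Gaussian density by $ih$ multiplies its modulus by $e^{1/(2\varsigma^2)}$. For small $\varsigma$ the right side is $O(\eps^6)$. The claim follows from the first term when $|u|\ge1$, and from the second term and $\Gamma_h(0)=0$ when $|u|\le1$.

(c) For real $u$, $\Delta\psi(u)$ is purely imaginary, so $|\tilde\varphi|=|\varphi|$. If $\dist(hu,J)\ge2\eta$, then $|\Delta\varphi(u)|\le\eps^4|u|$ by (b), because $k\Gamma$ is integer--valued. Otherwise $|u|\ge2$ and $|\Delta\varphi(u)|\le2\eps^{1+\xi}$. Thus
\begin{equation}\label{small}
|\Delta\varphi(u)|\le\eps^{1+\xi}|u|\qquad\text{for all }u ,
\end{equation}
which implies closeness. By \eqref{CM} and Plancherel's identity, $\int(\Delta\OO_1)^2\le\eps^{2+2\xi}$. The divergence equals $(2\eps^2)^{-1}\int(\Delta\OO_1/\rho)^2$. We split this integral at $|x|=\xi L/(2b)$ and use \eqref{rho} and part (a) with large $\ell$. The integral is $O(\eps^{2+\xi})$.
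\end{proof}

Below, $\xi\in(0,1]$ is the parameter in \eqref{hidden}. We let it tend to zero at the end of parts (a) and (b).

\paragraph{Part (a).}
Let $\Gamma(\theta)$ be the integer nearest to $\theta/(2\pi)$, so that $J=\pi+2\pi\Z$ and $n=1$. Fix $k\in\N$ and take
\[
\sigma=0,\qquad N=1,\qquad h^2=\frac{2v}{(1+2\xi)L},\qquad w=v-C_0kh^2 .
\]
Both models lie in $\M(v)$. Since $A(u)=v(1-\cos hu)/h^2+O(1)$, condition \eqref{hidden} holds if $\eta$ is small.

Let $P=2\pi/h$. The function $|\varphi_t|=|\tilde\varphi_t|$ is $P$--periodic and is at most $e^{-cu^2}$ for $|u|\le P/2$. This gives (i) and (ii) of Lemma~\ref{L4}. Condition (iii) follows from Lemma~\ref{L6}(b) for $|hu|\le\pi-2\eta$, and from \eqref{hidden} on the rest of the central cell.

In the first model $X_t\in\gamma t+h\Z$. In the second, $X_t\in\gamma t+kth+\gamma_*t+h\Z$. Choose $x\in\gamma t+h\Z$ with $|x-vt/2|\le h$. Then $m$ is a point mass at $0$, and $\tilde m$ is a point mass at $kt+o(1)$ modulo one. We have $\psi(u)\to ivu/2-vu^2/2$ for every $u$. By \eqref{mhat} and dominated convergence, $m[0]\to(2\pi vt)^{-1/2}$. Lemma~\ref{L4} now gives
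\[
L\,\Delta\CC_t(x)\ \longrightarrow\ \frac{2f(kt)}{1+2\xi}\sqrt{\frac v{2\pi t}} .
\]
By \eqref{tau}, the choice of $k$ and $\xi$ brings this limit arbitrarily near $\frac14\Theta(t)\sqrt{v/(2\pi t)}$.

\paragraph{Part (b).}
First take the Black--Scholes models with variances $v$ and $v-\eps/L$. The derivative of $\CC_t(x)$ in the variance $v$ is $t/2$ times the $N(vt/2,vt)$ density at $x$. By \eqref{rho} the divergence is $O(L^{-2})$, while $\|\Delta\CC_t\|\ge c\eps/L$. This settles the case $\beta(t,r)=1$.

Now let $t\notin\N$ and fix $0<\theta_0<\theta_1$. Choose $N$ with $\pi N>\theta_1$ and $r(2\pi N-\theta_0)^2/2>g_r(\theta_0)$. Let $\Gamma$ be the odd step function with jumps $+1$ at the points of $J=\pm\theta_0/N+2\pi\Z$. Take $k=1$, $\sigma^2=rv$ and $w=(1-r)v-C_0h^2$, and define $h$ by
\[
\frac{v\,g_r(\theta_0)}{N^2h^2}=(1+2\xi)L .
\]
Both models lie in $\M(v,r)$, and $A(u)=v\,g_r(Nhu)/(Nh)^2+O(1)$ uniformly in $u$. By the choice of $N$, \eqref{hidden} holds for small $\eta$. We also take $\eta$ so small that $\dist(\theta_1/N,J)\ge2\eta$.

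At $u_1:=\theta_1/(Nh)$ we have $\Gamma(hu_1)=1$, so Lemma~\ref{L6}(b) gives
\[
|\Delta\varphi_t(u_1)|=e^{-tA(u_1)}\,|e^{2\pi it}-1+o(1)|\ge c\,\eps^{(1+2\xi)t\,g_r(\theta_1)/g_r(\theta_0)} .
\]
On the other hand, \eqref{CM} and Lemma~\ref{L6}(a) show that for every $\ell$
\[
|\Delta\varphi_t(u_1)|\le CL\int|\Delta\CC_t|\le CL\big(L\|\Delta\CC_t\|+\eps^\ell\big).
\]
The choice of $\theta_0,\theta_1$ and $\xi$ brings the exponent arbitrarily near $\kappa(r)t$.

\paragraph{Part (c).}
Let $\Gamma$ be as in part (a). Take $\eta=\pi/4$, $N=1$, $w=0$ and $\sigma^2=rv$, and define $h$ by $\sigma^2\pi^2/(8h^2)=2L$. Let $k:=\lfloor\vartheta/h^2\rfloor$, where $\vartheta>0$ is fixed with $C_0\vartheta<(1-r)v$. Both models lie in $\M(v,r)$. We have $A(u)\ge2L$ for all $|hu|\ge\pi/2$, so \eqref{hidden} holds with $\xi=1$. In particular the models are close, and \eqref{crude} and \eqref{look} apply.

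The measure $\mu$ is symmetric, so $\gamma$ equals the mean and is bounded. For fixed $\theta$ it follows that
\[
h^2\psi(\theta/h)\to-a_0(\theta):=-\frac{\sigma^2\theta^2}2-\vartheta\sum_{j\ne0}|d_j|(1-\cos j\theta),\qquad
h^2\Delta\psi(\theta/h)\to2\pi i\vartheta\,\Gamma_0(\theta).
\]
Fix $y>0$ and substitute $u=\theta/h$ in \eqref{inv} at the maturity $yh^2$. The range $|\theta|\le\pi/2$ contributes $O(h\eps^4)$ by Lemma~\ref{L6}(b), and $\Gamma_0$ vanishes there. On the remaining range dominated convergence applies. Since $\Gamma_0$ is odd, we obtain
\[
\frac{\Delta\CC_{yh^2}(0)}h\ \longrightarrow\ H(y):=\frac1{2\pi}\int e^{-ya_0(\theta)}\,\frac{1-\cos(2\pi\vartheta y\,\Gamma_0(\theta))}{\theta^2}\,d\theta>0 .
\]
By \eqref{crude}, the left side is at most $C\min\{y^{1/2},y^{-1/2}\}$ in modulus for $yh^2\le t$. A second use of dominated convergence gives
\[
\frac1h\int_0^t(\Delta\CC_s(0))^+\frac{ds}s\to\int_0^\infty H(y)\frac{dy}y>0,\qquad
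\frac1h\int_0^t(\Delta\CC_s(0))^-\frac{ds}s\to0 .
\]
The mean and variance of $X_1$ are bounded, so Jensen's and Doob's inequalities give $c\le G\le1$ on $[0,t]$. Hence \eqref{look} yields $\Delta\DD_t\ge ch$.\qed

\begin{remark}
The atoms of $\mu$ and $\tilde\mu$ are inessential. Add to each jump an independent centered variable with a smooth density on $[-\eps^4,\eps^4]$, add $\eps^8$ to $\sigma^2$, and restore the martingale condition. In parts (a) and (b), first decrease $w$ by $h^2$ to stay in the class. There are $O(L)$ jumps per unit time, so the paths move by $O(L\eps^4)$ in expected supremum norm. The prices $\CC_t$ and $\DD_t$ move by the same order, and the exponential moments stay bounded. The estimate of the divergence in Lemma~\ref{L6}(c) and the three separations therefore persist.
\end{remark}

\subsection{Proof of Theorem \ref{T4}}\label{secT4}

\paragraph{Upper bounds.}
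Intersect the confidence sets for the $m$ maturities, each formed with $\alpha/m$ in place of $\alpha$. The upper bound in (c) uses only the first of them. For (a) and (b), we have to compare $\psi\in\M(v)$ with models $\tilde\psi$ that satisfy $|\Delta\varphi_{T_j}|\le\omega$ for all $j$.

Let $|u|\le\eps^{-1/8}$. If $|\varphi(u)|<\eps^{1/(4T_m)}$, then $\varphi_t(u)$ and $\tilde\varphi_t(u)$ are both $O(\eps^{t/(4T_m)})$. Otherwise $\omega(u)/|\varphi_{T_j}(u)|\le\eps^{1/3}$ for all $j$. There is then an integer $k(u)$ with
\begin{equation}\label{multi}
\Delta\psi(u)=2\pi ik(u)+O(\eps^{1/3}),\qquad\dist(k(u)T_j,\Z)=O(\eps^{1/3})\quad\text{for all }j .
\end{equation}

In case (a), \eqref{multi} forces $k(u)\in d\Z$. Suppose $dt\notin\N$. Evaluating \eqref{multi} at $u=P$ shows that the integer $k$ in \eqref{phase} is a multiple of $d$. The proof of Proposition~\ref{P1}(a) then holds with $\tau(dt)$ in place of $\tau(t)$, which gives the stated constant. If $dt\in\N$, then $k(u)t\in\Z$. So $\Delta\varphi_t$ is uniformly negligible for $|u|\le\eps^{-1/8}$. By \eqref{inv}, with Lemma~\ref{L1} on $[-1,1]$, $\|\Delta\CC_t\|$ is negligible.

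In case (b), Lemma~\ref{L3} gives $|k(u)|\le C(1+u^2)$. Fix $0<c<\min\{1/8,1/(6\ell)\}$. For $|u|\le\eps^{-c}$, the Diophantine condition and \eqref{multi} force $k(u)=0$. As before, $\|\Delta\CC_t\|$ is negligible.

\paragraph{Lower bounds.}
The divergence is the sum of the divergences for the single maturities. By the proof of Lemma~\ref{L6}(c), it suffices to establish \eqref{small}, up to a constant factor, for each $\Delta\varphi_{T_j}$.

For (a), use the pair from Proposition~\ref{P2}(a) with $k\in d\N$. Then $kT_j\Gamma$ is integer--valued and $T_jA\ge A$, so \eqref{small} follows as before. The supremum of $f(kt)$ over these $k$ is $\Theta(dt)/8$.

For (c), use the pair from Proposition~\ref{P2}(c). There $|\Delta\psi(u)|\le\eps^4|u|$ for $|hu|\le\pi/2$, and $T_jA(u)\ge2L$ for all other $u$. So \eqref{small} holds at every maturity $T_j\ge1$.\qed

\begin{thebibliography}{99}
\bibitem{BR} D. Belomestny and M. Rei\ss. Spectral calibration of exponential L\'evy models. \emph{Finance Stoch.} 10 (2006), 449--474.
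\bibitem{BF} C. Berg and G. Forst. \emph{Potential Theory on Locally Compact Abelian Groups}. Springer, 1975.
\bibitem{CM} P. Carr and D. Madan. Option valuation using the fast Fourier transform. \emph{J. Comput. Finance} 2 (1999), 61--73.
\bibitem{cont} R. Cont. Model uncertainty and its impact on the pricing of derivative instruments. \emph{Math. Finance} 16 (2006), 519--547.
\bibitem{CT} R. Cont and P. Tankov. Non-parametric calibration of jump-diffusion option pricing models. \emph{J. Comput. Finance} 7 (2004), 1--49.
\bibitem{donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22 (1994), 238--270.
\bibitem{DK} C. Duval and J. Kappus. Nonparametric adaptive estimation for grouped data. \emph{J. Statist. Plann. Inference} 182 (2017), 12--28.
\bibitem{esseen} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9 (1968), 290--308.
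\bibitem{hormander} L. H\"ormander. A new proof and a generalization of an inequality of Bohr. \emph{Math. Scand.} 2 (1954), 33--45.
\bibitem{LZ} T. Lim and Y. Zhang. Random basket quotes: minimax distributional recovery and price estimation. arXiv:2611.41688, 2026.
\bibitem{NR} M. H. Neumann and M. Rei\ss. Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15 (2009), 223--248.
\bibitem{phillips} P. C. B. Phillips. The problem of identification in finite parameter continuous time models. \emph{J. Econometrics} 1 (1973), 351--362.
\bibitem{sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{SST} W. Schoutens, E. Simons and J. Tistaert. A perfect calibration! Now what? \emph{Wilmott Magazine}, March 2004.
\bibitem{soehl} J. S\"ohl. Confidence sets in nonparametric calibration of exponential L\'evy models. \emph{Finance Stoch.} 18 (2014), 617--649. arXiv:1202.6611.
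\bibitem{ST} J. S\"ohl and M. Trabs. Option calibration of exponential L\'evy models: confidence intervals and empirical results. \emph{J. Comput. Finance} 18 (2014), 91--119. arXiv:1202.5983.
\bibitem{trabs} M. Trabs. Calibration of self-decomposable L\'evy models. \emph{Bernoulli} 20 (2014), 109--140.
\end{thebibliography}

\end{document}
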